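\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\mc}{\mathcal}

\title{\bf Strong Duality for Stability Evaluation via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchet, Cui, Li and Liu measure the stability of a learning model by the least optimal transport (OT) cost of moving and reweighting the data until the risk reaches a given level. Their main theorem identifies this cost with a supremum over two scalar multipliers. The original proof combines Prokhorov's theorem, the Portmanteau theorem, Sion's minimax theorem and an interchange of minimization and expectation. In this paper, we give a short proof whose only tool beyond elementary analysis is duality for finite linear programs. The idea is to choose a finite grid onto which every weighted sample can be rounded without lowering its Lagrangian reward, whatever the multipliers are. One linear program on this grid then yields an exactly feasible perturbation and a pair of multipliers whose values differ by at most $\varepsilon$. No limit of measures, measurable selection or constraint qualification is involved. The proof also gives an explicit discretization bound and, with a few more lines, removes the semicontinuity assumption on the loss.
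\end{abstract}

\section{Introduction}

A trained model can fail after deployment because its inputs are corrupted, or because the proportions of its sub-populations change. \citet{BCLL} capture both effects with a single number. They attach a weight to each sample, allow an adversary to transport (sample, weight) pairs while keeping the mean weight equal to one, and record the cheapest way to raise the weighted risk to a level $r$. This is an optimization problem over probability measures. Their reformulations and algorithms start from a strong duality theorem \citep[Theorem~2.1]{BCLL}, which reduces it to a problem in two real variables.

Two obstacles stand in the way of that theorem. (i) \emph{The duality gap.} The constraints must be replaced by multipliers, although the hypotheses do not guarantee that optimal multipliers exist. (ii) \emph{The interchange.} A minimization over couplings must be turned into a pointwise minimization inside an expectation. Neither obstacle is present on a finite space, which suggests the following question.

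\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\centering\bfseries
\vspace{1mm}
Q: Can a single finite linear program certify strong duality to any prescribed accuracy?
\vspace{1mm}
\end{minipage}}
\medskip

The proofs we know treat the two obstacles separately. \citet{BCLL}, like \citet{BKLT}, apply Sion's theorem on a weakly compact set of couplings, and they refer to \citet{BM} for the interchange. The simplest general argument we know for problems of this kind is that of \citet{ZYG} for Wasserstein distributionally robust optimization. It takes two Legendre transforms of the value function and then invokes an interchangeability principle. For compact spaces, \citet[Theorem~10.19]{Lin} also argues through the value function and makes the measurable selection explicit. Both results concern a single budget constraint. In the present problem the value function has two arguments, and one must prove that it is closed at a point that may lie on the boundary of its domain. \citet{CR} obtain such closedness for conditional moment constraints by repairing nearly feasible couplings, assuming that the mean weight can be pushed to both sides of its target; the interchange is again a separate step. For the related Wasserstein projection onto continuous moment constraints, \citet{ML} use convex duality in normed spaces. Several of these works cover noncompact spaces or discontinuous costs, which we do not attempt.

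We answer \textbf{Q} by a suitable choice of grid. With multipliers $h\ge0$ and $\alpha\in\R$, a sample $z$ of weight $w\geq 0$ earns the reward
\[
w\cdot\big(h\,\ell(\beta,z)+\alpha\big),
\]
which is \emph{nondecreasing in the loss} and \emph{linear in the weight}. On a small box, the reward is therefore largest at one of two points: a sample of largest loss, paired with either the smallest or the largest weight. These two points do not depend on $(h,\alpha)$. If we keep only them, the primal and dual solutions of the resulting linear program both carry over to the original problem, and the only error is the oscillation of the cost over a box. This removes the two obstacles together. Table~\ref{tab:compare} compares the ingredients.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Route & Duality gap & Interchange\\
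\midrule
Minimax & Prokhorov, Portmanteau and Sion theorems & measurable selection\\
Value function & biconjugation, and closedness by interiority, compactness or repair & measurable selection or an interchangeability principle\\
Rounding (this paper) & one finite linear program and inequality \eqref{eq:round} & no separate step\\
\bottomrule
\end{tabularx}
\caption{What each route to strong duality uses.}
\label{tab:compare}
\end{table}

Discretization itself is an old idea. Kantorovich duality can be reached from finitely supported measures by a weak limit \citep[Chapter~5]{Villani}, and the link between discretization and duality is a standard theme of semi-infinite programming \citep{Shapiro}. Passing to the endpoints of an interval is familiar from the Edmundson--Madansky bound \citep{Madansky}. Recently, \citet[Appendix~C.3]{Meza} approximated an already established transport dual by a linear program on a net, for Lipschitz integrands. Our contribution is the observation that a grid adapted to the loss makes the constraints contribute no error at all, so that the discretization is itself a proof of the theorem.

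\vspace{1em}
\noindent\textbf{Notations.}\quad We write $\R_+=[0,\infty)$ and $[n]=\{1,\dots,n\}$. The Borel probability measures on a set $\mc U$ form $\mc P(\mc U)$. The unit mass at $u$ is $\delta_u$, and $\PP|_A=\PP(\,\cdot\cap A)$ is the unnormalized restriction of $\PP$ to $A$. The model parameter $\beta$ is fixed throughout, and $\ell(\beta,z)\in\R_+$ is the loss on the sample $z$. An infimum over the empty set is $+\infty$.

\section{Duality Framework}

In this section, we recall the stability criterion, state the duality theorem, and describe the linear program behind it. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The stability criterion}

Let $\mc Z\subseteq\R^d$ be a closed set of samples and $\mc W\subseteq\R_+$ a closed set of weights with $1\in\mc W$. Put $\mc U=\mc Z\times\mc W$, with generic point $u=(z,w)$, and let $c:\mc U^2\to\R_+$ be a cost function. The coordinates on $\mc U^2$ are $U=(Z,W)$ and $\hat U=(\hat Z,\hat W)$. The following notion is due to \citet{BKLT}.

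\begin{definition}[OT discrepancy with moment constraints]
For $\QQ,\PP\in\mc P(\mc U)$, let
\[
\mathbb M_c(\QQ,\PP)=\inf\big\{\EE_\pi[c(U,\hat U)]:\ \pi\in\mc P(\mc U^2),\ \pi_U=\QQ,\ \pi_{\hat U}=\PP,\ \EE_\pi[W]=1\big\},
\]
where $\pi_U$ and $\pi_{\hat U}$ denote the two marginals of $\pi$.
\end{definition}

Given a data distribution $\PP_0\in\mc P(\mc Z)$, set $\hat\PP=\PP_0\otimes\delta_1$. The criterion $\mathfrak R(\beta,r)$ of \citet{BCLL} is the infimum of $\mathbb M_c(\QQ,\hat\PP)$ over all $\QQ$ with $\EE_\QQ[W\ell(\beta,Z)]\ge r$. Merging the two infima gives
\begin{equation}\label{eq:P}\tag{P}
\mathfrak R(\beta,r)=\left\{
\begin{array}{cl}
\inf\limits_{\pi\in\mc P(\mc U^2)} & \EE_\pi[c(U,\hat U)]\\[1.5ex]
\text{s.t.} & \pi_{\hat U}=\hat\PP,\quad \EE_\pi[W]=1,\quad \EE_\pi[W\ell(\beta,Z)]\ge r.
\end{array}\right.
\end{equation}

\subsection{Strong duality and its hypotheses}

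For $h\ge0$ and $\alpha\in\R$, define the reward, the surrogate function and the dual objective by
\begin{align*}
g_{h,\alpha}(z,w)&=w\cdot\big(h\,\ell(\beta,z)+\alpha\big),\\
\tilde\ell_{h,\alpha}(\hat u)&=\inf_{u\in\mc U}\big\{c(u,\hat u)-g_{h,\alpha}(u)\big\},\\
D(h,\alpha)&=hr+\alpha+\EE_{\hat\PP}\big[\tilde\ell_{h,\alpha}(\hat U)\big].
\end{align*}

\begin{theorem}[Strong duality; {\citealp[Theorem~2.1]{BCLL}}]\label{thm:main}
Assume that (i) $\mc U$ is compact, (ii) $\ell(\beta,\cdot)$ is upper semicontinuous, (iii) $c$ is continuous, and (iv) $r<\bar r:=\sup_{z\in\mc Z}\ell(\beta,z)$. Then
\begin{equation}\label{eq:D}\tag{D}
\mathfrak R(\beta,r)=\sup_{h\ge0,\ \alpha\in\R}D(h,\alpha).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By semicontinuity and compactness, the extrema defining $\tilde\ell_{h,\alpha}$ and $\bar r$ are attained, so they are the minimum and the maximum of the original statement.

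\begin{remark}[Sign of $\alpha$]
The statement printed in \citet{BCLL} has $+\alpha w$ in the surrogate function, whereas the proof there has $-\alpha w$, as we do. The former is a misprint: with it, taking $h=0$ and $\alpha\to\infty$ would always make the dual value infinite.
\end{remark}

Our proof does not use the convexity of $\mc Z$ and $\mc W$ assumed in the original setting, and it applies without change when $r=\bar r$. If the strict inequality in (iv) is kept, then (ii) can be dropped instead.

\begin{proposition}[Borel losses]\label{prop:borel}
Under (i), (iii) and (iv), identity \eqref{eq:D} holds whenever $\ell(\beta,\cdot)$ is bounded and Borel measurable.
\end{proposition}

This covers the 0/1 loss of any measurable classifier, however ties are broken on the decision boundary. The proof is in Appendix~\ref{app:borel}.

\subsection{Computation}

The proof of Theorem~\ref{thm:main} is quantitative. Suppose that $c$ is $L$-Lipschitz in each argument and that $\mc U$ is covered by $n$ boxes of diameter at most $\rho$. Then the program \eqref{eq:LP} in Appendix~\ref{app:main} has at most $n(2n+1)$ nonnegative variables and $n+2$ constraints. By \eqref{eq:sandwich}, its value $V$ and its optimal multipliers $(h,\alpha)$ satisfy
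\[
V-2L\rho\ \le\ D(h,\alpha)\ \le\ \mathfrak R(\beta,r)\ \le\ V.
\]
The error bound does not depend on the loss, on $r$, or on the size of the multipliers. It is of practical use only in low dimension, since $n$ typically grows exponentially with $d$ and the loss must be maximized on each box.

\section{Illustrations on stylized examples}

Two examples show why the obvious shortcuts do not prove Theorem~\ref{thm:main}. In both, $\mc Z=[0,1]$, $\PP_0=\delta_0$ and $0<r<1$, and hypotheses (i)--(iv) hold.

\medskip
\noindent\textbf{A uniform grid can fail.}\quad Let $\mc W=\{1\}$ and $c(u,\hat u)=|z-\hat z|$. Let the loss be the indicator of $\{a,1\}$, where $a\in(0,1)$ is irrational. The cheapest perturbation moves mass $r$ to $a$, so $\mathfrak R(\beta,r)=ra$. If destinations are restricted to $\{0,1/m,\dots,1\}$, the value is $r$ for every $m$. Thus linear programming duality on ever finer grids is not enough; the grid has to follow the loss.

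\medskip
\noindent\textbf{Optimal multipliers can fail to exist.}\quad Let $\mc W=[1,2]$, $\ell(\beta,z)=z$ and $c(u,\hat u)=|z-\hat z|\,(1-|w-\hat w|^{1/2})$. Feasibility forces $W=1$ almost surely, so $\mathfrak R(\beta,r)=r$. Now bound the infimum in $\tilde\ell_{h,\alpha}(0,1)$ by the average of the values at $u=(0,1)$ and $u=(1,1+s)$, with probabilities $1-r$ and $r$. This gives
\[
D(h,\alpha)\le r-r\big(\sqrt s+(h+\alpha)s\big)\qquad\text{for all }s\in(0,1].
\]
Taking $s$ small shows that $D(h,\alpha)<r$ for every $(h,\alpha)$. Hence a Slater or subgradient argument, which would produce optimal multipliers, cannot by itself give the full theorem. The rounding proof needs no case distinction here.

\section{Closing Remarks}

Strong duality for the stability criterion follows from one rounding inequality and one finite linear program. The argument relies on the uniform continuity of the cost. Like the original theorem, it does not cover unbounded weights or costs that take the value $+\infty$, both of which appear in the applications of \citet{BCLL}. It would be useful to know whether an equally direct rounding exists in those settings.

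\appendix

\section{Proofs}\label{app:proofs}

We use the duality theorem of linear programming \citep[Section~7.4]{Schrijver} in the following form. If the finite program $\min\{a^\top q: q\ge0,\ Mq=b,\ m^\top q\ge r\}$ is feasible and bounded below, then its value $V$ is attained, and there are a vector $y$ and a scalar $h\ge0$ with $M^\top y+hm\le a$ and $b^\top y+hr=V$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $\ell(z)$ for $\ell(\beta,z)$. The reward $g_{h,\alpha}$ is bounded, and $c$ is uniformly continuous by (i) and (iii). Hence $\tilde\ell_{h,\alpha}$ is continuous and $D(h,\alpha)$ is well defined. Any $\pi$ feasible in \eqref{eq:P} satisfies $\EE_\pi[g_{h,\alpha}(U)]\ge hr+\alpha$. Integrating $g_{h,\alpha}(u)+\tilde\ell_{h,\alpha}(\hat u)\le c(u,\hat u)$ against $\pi$ therefore gives weak duality: $D(h,\alpha)\le\mathfrak R(\beta,r)$ for all $h\ge0$ and $\alpha\in\R$. For the converse, fix $\varepsilon>0$.

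\medskip
\noindent\emph{Step 1: the grid.} Cover $\mc U$ by finitely many nonempty compact boxes $B_i=\mc Z_i\times\mc W_i\subseteq\mc U$, $i\in[n]$, so small that $c$ varies by at most $\varepsilon$ on each $B_j\times B_i$. By (ii), $\ell$ has a maximizer $z_j$ on $\mc Z_j$ and a maximizer $z^\star$ on $\mc Z$. Let $G$ consist of $(z^\star,1)$ and the points
\[
u_j^-=(z_j,\min\mc W_j)\in B_j,\qquad u_j^+=(z_j,\max\mc W_j)\in B_j,\qquad j\in[n].
\]
For all $h\ge0$, $\alpha\in\R$ and $(z,w)\in B_j$, we have
\begin{equation}\label{eq:round}
g_{h,\alpha}(z,w)\le g_{h,\alpha}(z_j,w)\le\max\big\{g_{h,\alpha}(u_j^-),\,g_{h,\alpha}(u_j^+)\big\},
\end{equation}
first because $hw\ge0$, and then because $g_{h,\alpha}$ is linear in $w$.

\medskip
\noindent\emph{Step 2: the linear program.} The Borel sets $A_i=B_i\setminus\bigcup_{j<i}B_j$ partition $\mc U$. Put $p_i=\hat\PP(A_i)$ and $c_i(u)=\max_{\hat u\in B_i}c(u,\hat u)$. With $q_{iu}$ denoting the mass sent from $A_i$ to $u=(z,w)\in G$, consider
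\begin{equation}\label{eq:LP}\tag{LP}
V=\left\{
\begin{array}{cl}
\min\limits_{q\ge0} & \sum_{i,u}q_{iu}\,c_i(u)\\[1.5ex]
\text{s.t.} & \sum_u q_{iu}=p_i\ \ (i\in[n]),\qquad \sum_{i,u}q_{iu}\,w=1,\qquad \sum_{i,u}q_{iu}\,w\,\ell(z)\ge r.
\end{array}\right.
\end{equation}
The objective is nonnegative, and sending all mass to $(z^\star,1)$ is feasible by (iv). So there are an optimal $q$ and multipliers $h\ge0$, $\alpha\in\R$ and $\gamma\in\R^n$ such that
\begin{equation}\label{eq:lpdual}
V=hr+\alpha+\sum_{i}p_i\gamma_i,\qquad \gamma_i\le c_i(u)-g_{h,\alpha}(u)\quad\text{for all }i\in[n],\ u\in G.
\end{equation}

\medskip
\noindent\emph{Step 3: back to the original problem.} The coupling
\[
\pi=\sum_{i:\,p_i>0}\ \sum_{u\in G}\frac{q_{iu}}{p_i}\ \delta_u\otimes\hat\PP|_{A_i}
\]
is feasible in \eqref{eq:P} by the constraints of \eqref{eq:LP}. Since $c(u,\cdot)\le c_i(u)$ on $A_i$, its cost is at most $V$. Thus $\mathfrak R(\beta,r)\le V$.

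Next, let $\hat u\in A_i$ and $u\in\mc U$, say $u\in B_j$. By \eqref{eq:round}, some $u'\in\{u_j^-,u_j^+\}$ has $g_{h,\alpha}(u')\ge g_{h,\alpha}(u)$. As $c$ varies by at most $\varepsilon$ on $B_j\times B_i$, \eqref{eq:lpdual} yields
\[
\gamma_i\le c_i(u')-g_{h,\alpha}(u')\le c(u,\hat u)+\varepsilon-g_{h,\alpha}(u).
\]
Taking the infimum over $u$ gives $\gamma_i\le\tilde\ell_{h,\alpha}+\varepsilon$ on $A_i$, and integrating against $\hat\PP$ gives $V\le D(h,\alpha)+\varepsilon$. Altogether,
\begin{equation}\label{eq:sandwich}
D(h,\alpha)\ \le\ \mathfrak R(\beta,r)\ \le\ V\ \le\ D(h,\alpha)+\varepsilon.
\end{equation}
Since $\varepsilon>0$ was arbitrary, \eqref{eq:D} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:borel}}\label{app:borel}

\begin{proof}
Apart from ensuring that $\ell$ is bounded and Borel, hypothesis (ii) was used only to choose $z^\star$ and the $z_j$. We now use (iv) to pick any $z^\star$ with $\ell(z^\star)>r$, and set $H=(\max c)/(\ell(z^\star)-r)$. We then pick $z_j\in\mc Z_j$ with
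\[
H\cdot\max\mc W\cdot\Big(\sup_{\mc Z_j}\ell-\ell(z_j)\Big)\le\varepsilon.
\]
Step 2 is unchanged. Taking $u=(z^\star,1)$ in \eqref{eq:lpdual} gives $0\le V\le\max c-h(\ell(z^\star)-r)$, so $h\le H$. For this $h$, the first inequality in \eqref{eq:round} holds up to an additive $\varepsilon$, and the second holds exactly. Step 3 then gives $\mathfrak R(\beta,r)\le V\le D(h,\alpha)+2\varepsilon$. Together with weak duality, this proves \eqref{eq:D}.
\end{proof}

\end{document}
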